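# Finiteness of conical algorithms with interrupted linear subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the conical algorithm for minimizing over a polytope a concave function with bounded upper level sets. For accuracy $\varepsilon>0$ it is known to be finite if each cone is subdivided at an optimal solution of its linear subproblem. We ask how early the subproblem may be interrupted once its value exceeds 1, so that the cone cannot be deleted.

If only the accuracy of the point is controlled, there is an exact threshold. A point of value $\ell>1$ may be accepted when it is optimal for some positive costs whose largest ratio is at most $\ell$. No larger function of $\ell$, and no positive tolerance on the objective value, is safe for all instances, even in dimension three.

If older generators are given priority, no accuracy is needed. In particular, the simplex method with Bland's rule, started at the origin with slacks first and generators ordered by age, may stop at the first vertex of value greater than 1. When the initial cone is the edge cone of a nondegenerate vertex, this gives depth at most $n^2+O(n\varepsilon^{-1}\log\varepsilon^{-1})$, with explicit instance-dependent constants.

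**Key words.** concave minimization – conical algorithms – inexact $\omega$-subdivisions – Bland's rule

## 1. Introduction

Let $P=\{x\in\mathbb R^n: Ax\le b\}$ be a polytope with nonempty interior, and let $a_1,\dots,a_m$ be the rows of $A$. Let $f:\mathbb R^n\to\mathbb R$ be concave, and suppose that all the sets $D_\gamma=\{x:f(x)\ge\gamma\}$ are bounded. We want to compute
$$f^*=\min_{x\in P}f(x)$$
within a tolerance $\varepsilon\ge0$. General background on this NP-hard problem can be found in [3].

The conical algorithm, which goes back to Tuy [11], covers $P$ with cones and attaches a linear program to each of them. A cone is deleted if the optimal value is at most 1. Otherwise, under the $\omega$-subdivision strategy, it is split at an optimal solution. Locatelli [8] and, independently, Jaumard and Meyer [4, 5] proved that this process is finite for $\varepsilon>0$.

As soon as the simplex method reaches a value greater than 1, it is certain that the cone cannot be deleted. All further pivots serve only to move the subdivision point. Are they necessary? The question is suggested by the structure of the proof in [8]. Its first half shows that some generators of an infinite nested sequence of cones become fixed, and does not really need optimality. Its second half depends on exact optimality.

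We determine how much accuracy suffices by itself, and we show that a suitable order of the pivots makes accuracy unnecessary. Section 2 describes the algorithm, the earlier results and two ways of interrupting the subproblems. Section 3 states the results and explains how they depend on each other. The longer proofs are collected in the appendix.

## 2. Description of the algorithm

Let $Q$ be a nonsingular matrix with columns $q_1,\dots,q_n$. We call them the *generators* of the cone $C(Q)=\{Q\lambda:\lambda\ge0\}$. A *face* is the cone spanned by a subset of the generators, the empty subset spanning $\{0\}$. With $e=(1,\dots,1)$, put $h_Q(x)=eQ^{-1}x$. The linear subproblem of $C(Q)$ is
$$\mu(Q)=\max\{e\lambda:\ AQ\lambda\le b,\ \lambda\ge0\}=\max\{h_Q(x):x\in P\cap C(Q)\}.\tag{1}$$
A point $x\in P\cap C(Q)$ is *violating* if $h_Q(x)>1$. For $x\ne0$ and $\gamma\le f(0)$, let $ext[x;\gamma]$ be the last point of $D_\gamma$ on the ray from the origin through $x$.

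**Phase I.** From a given feasible point, find by local search a vertex that is no worse than that point and no worse than its neighbours. Make it the origin, so that $b\ge0$. Put $\tau=f(0)$ and $\gamma=\tau-\varepsilon$. Choose a cone $C(Q_0)\supset P$ whose generators satisfy $f=\gamma$.

**Phase II.** Start with the single cone $C(Q_0)$.

1. For each new cone $C(Q)$, either establish that it has no violating point and delete it, or produce a violating point $x(Q)$.
2. If one of these points has $f(x(Q))<\tau$, restart Phase I from it.
3. If no cone is left, stop.
4. Select a remaining cone $C(Q)$ and let $z=ext[x(Q);\gamma]$. For each positive component $j$ of $Q^{-1}x(Q)$, form a child by substituting $z$ for the $j$-th column of $Q$. Replace $C(Q)$ by its children and return to Step 1.

For a deleted cone we have $P\cap C(Q)\subset conv\{0,q_1,\dots,q_n\}\subset D_\gamma$. Hence the origin is $\varepsilon$-optimal if the algorithm stops. The matrix $Q_0$ always exists for $\varepsilon>0$, and for $\varepsilon=0$ we assume that it does. The selection in Step 4 is arbitrary unless stated otherwise. Arithmetic is exact: only the optimality of $x(Q)$ is relaxed.

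Throughout, $\rho\ge0$ is a number such that
$$x\in P,\ f(x)\ge\tau\quad\Longrightarrow\quad f((1+\rho)x)\ge\gamma.\tag{2}$$
Thus $z=t\,x(Q)$ with $t\ge1+\rho$ in Step 4. For $\varepsilon>0$ we always take $\rho>0$. One valid choice is $\min\{1,\varepsilon/(\Lambda\max_{x\in P}\|x\|)\}$, where $\Lambda>0$ is a Lipschitz constant of $f$ on $2P$.

Choosing $x(Q)$ optimal in (1) gives the $\omega$-subdivisions of [11, 13]. Before [4, 5, 8], convergence was secured through bisections, used either exclusively [10] or as a safeguard [12]. Kuno and Ishihama [6] later gave another proof for $\omega$-subdivisions and introduced $\omega$-bisection. Related results for simplicial algorithms are in [7, 9]. The rules of [6, 7] move the subdivision point, but still derive it from an exact optimal solution. We know of no earlier finiteness result for subdivisions at interrupted solutions.

We study two ways of interrupting (1).

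**Interruption by accuracy.** Let $x=Q\lambda$ be a violating point of value $\ell=e\lambda$. Its *backward error* is
$$\kappa=\inf\{\kappa'\ge1:\ \lambda\text{ maximizes }c\lambda\text{ over the feasible set of (1) for some }c\in[1,\kappa']^n\},$$
with $\inf\emptyset=\infty$. Optimal solutions have $\kappa=1$. If $\lambda^*$ is optimal in (1) and $c$ is as in the definition, then $e\lambda^*\le c\lambda^*\le c\lambda\le\kappa'\ell$. This gives a bound of the type introduced by Farley [2]:
$$\mu(Q)\le\kappa\ell.\tag{3}$$

The backward error can be bounded from a simplex tableau. Suppose that a feasible basis has multipliers $\pi\ge0$ and reduced costs $1-\pi Aq_j\le\delta$ for all $j$, where $0\le\delta<1$. This basis is optimal for the costs $c_j=\min\{1,\pi Aq_j\}\in[1-\delta,1]$, so $\kappa\le1/(1-\delta)$. In particular,
$$\pi\ge0\quad\text{and}\quad 1-\pi Aq_j\le1-\frac1\ell\ \text{ for all }j\qquad\Longrightarrow\qquad\kappa\le\ell.\tag{4}$$

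**Interruption by seniority.** Some generators of each cone are *marked*, and they span its *marked face*. All generators of $C(Q_0)$ are marked. A child inherits the marks of its parent, and its new generator is unmarked. Step 1 is carried out as follows.

- If the marked face contains no violating point, mark all generators. We call this a *renewal*.
- Then let $x(Q)$ be any violating point of the marked face, or delete the cone if there is none.

We call this the *seniority strategy*. It can be implemented without storing marks.

**Observation 1.** *Order the variables of (1) with the slacks first and then the generators from oldest to youngest. Start the primal simplex method at the slack basis, use Bland's least-index rule, and stop at the first vertex of value greater than 1, or at optimality if there is none. This is an instance of the seniority strategy.*

*Proof.* Bland's rule is finite [1]. Every marked generator is older than every unmarked one. An unmarked variable can therefore first enter the basis only when no slack and no marked variable has positive reduced cost. At that moment the current vertex is optimal over the marked face. If this face contains a violating point, the method thus stops before any unmarked variable enters. If it does not, a renewal takes place and every violating point is admissible. □

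## 3. The main results

A *branch* is a sequence $Q_0,Q_1,\dots$ from one execution of Phase II in which each cone is a child of the preceding one. Along a branch we write $h_k=h_{Q_k}$ and $x^k=x(Q_k)$, and we denote the value and the backward error of $x^k$ by $\ell_k$ and $\kappa_k$. The new generator is $z^k=ext[x^k;\gamma]$, and its *height* is
$$H_k=h_k(z^k)\ge(1+\rho)\ell_k>1+\rho.\tag{5}$$

For an infinite branch put $H=\liminf H_k$. Note that $H>1$ whenever $\varepsilon>0$. If a column is replaced only finitely often, we call its final value a *fixed* generator. We denote by $F$ the cone spanned by the fixed generators.

Theorem 2 of [8] shows that fixed generators exist. We need the stronger fact that they span the whole limit of the branch.

**Theorem 1.** *On every infinite branch with $H>1$, however the violating points are chosen,*
$$\bigcap_kC(Q_k)=F\ne\{0\}.$$

*Proof.* See Appendix A. □

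The changing generators thus approach $F$, at a height at which they are too expensive for the linear program. This remains true when the costs are distorted.

**Theorem 2.** *Consider an infinite branch and a number $\bar\kappa$ with $1\le\bar\kappa<H$. For all sufficiently large $k$ and all $c\in[1,\bar\kappa]^n$, every optimal solution of*
$$\max\{c\lambda:\ AQ_k\lambda\le b,\ \lambda\ge0\}$$
*satisfies $Q_k\lambda\in F$. In particular, for large $k$ the face $F$ contains a violating point of $C(Q_k)$.*

*Proof.* See Appendix B. □

The proof uses dual solutions, a tool brought to this subject in [4, 5] and used again in [6]. Here the dual solution is taken from the fixed face, so no subproblem on the branch needs to have been solved.

If $x^k\in F$ for a large $k$, then the passage to $Q_{k+1}$ replaces a fixed generator, which is impossible. Hence $\kappa_k<\bar\kappa<H$ can hold only finitely often, and we obtain the following inequality.

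**Corollary 1.** *On every infinite branch with $H>1$,*
$$\liminf\kappa_k\ \ge\ H\ \ge\ (1+\rho)\liminf\ell_k.$$

To prove finiteness it suffices to exclude infinite branches. Indeed, each restart finds a strictly better vertex, so an infinite run contains an infinite execution of Phase II. Each cone has at most $n$ children, so this execution has an infinite branch by König's lemma.

Taking $\kappa_k=1$ recovers the finiteness theorem of [8]. More generally, for $\varepsilon>0$ it is enough to solve (1) exactly at an infinite set of depths, however sparse, and to accept arbitrary violating points at all other depths.

The next result shows that Corollary 1 is sharp.

**Theorem 3.** *Let $\varepsilon>0$, $\ell>1$ and $\delta>0$. There is an instance in $\mathbb R^3$, with $\tau=f^*$ and $\rho=\varepsilon$, that admits an infinite branch with the following properties. The point $x^0$ is optimal in (1), and for every $k\ge1$ the point $x^k$ is a vertex of $P\cap C(Q_k)$ with*
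$$\ell_k=\ell,\qquad\mu(Q_k)\le\ell+\delta,\qquad\kappa_k\le(1+\varepsilon)\ell+\delta.$$

*Proof.* See Appendix C. □

In particular, no positive tolerance on the objective value of (1) ensures finiteness on all instances, even if only vertices are accepted. The safe tolerances on the backward error can be described completely.

**Theorem 4.** *Let $\varphi:(1,\infty)\to[1,\infty)$ be any function, and allow in Step 1 every violating point with $\kappa\le\varphi(\ell)$. The algorithm is finite for all instances, all $\varepsilon>0$ and all allowed choices if and only if*
$$\varphi(\ell)\le\ell\quad\text{for all }\ell>1.$$

*Proof.* Suppose that the condition holds and that a branch is infinite. We have $1<\ell_k\le\mu(Q_0)$ by Lemma 1 in Appendix A, so $\bar\ell=\liminf\ell_k$ is finite and positive. Corollary 1 gives $\bar\ell\ge\liminf\kappa_k\ge(1+\rho)\bar\ell$, a contradiction.

Conversely, let $\varphi(\ell)>\ell$ for some $\ell$. Apply Theorem 3 with $\varepsilon,\delta>0$ such that $(1+\varepsilon)\ell+\delta\le\varphi(\ell)$, and use optimal solutions in the cones off the branch. All these points are allowed, no restart occurs, and the algorithm cannot stop. □

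Thus any pivoting rule may be interrupted by the test (4), which involves neither $n$, nor $\varepsilon$, nor any constant of $f$.

The seniority strategy needs no test of accuracy at all.

**Theorem 5.** *For every $\varepsilon>0$, the algorithm with the seniority strategy is finite. This includes the interrupted Bland's rule of Observation 1.*

*Proof.* Suppose that a branch is infinite. Each subdivision removes a marked generator, so there are infinitely many renewals. After a sufficiently late renewal, all fixed generators are marked, and they stay marked. The marked face then contains $F$, and by Theorem 2 it contains a violating point for all large $k$. So the renewals cease, a contradiction. □

*Remark.* Phase II with the seniority strategy and $\varepsilon>0$ is finite even if $P$ is an arbitrary compact subset of $C(Q_0)$, provided that points with $h_Q=1$ are also counted as violating. A positive $\rho$ still exists, and Appendix A uses nothing else about $P$. On an infinite branch the sets $\{x\in P\cap C(Q_k):h_k(x)\ge1\}$ are nonempty, compact and nested. By Theorem 1 they have a common point in $F$, and this replaces Theorem 2 in the proof above.

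Although the seniority strategy may use barely violating points, its depth has an explicit bound. Assume that, after scaling the rows,
$$P=\{x\in C(Q_0):\ a_ix\le1,\ i\in I\}\tag{6}$$
for some index set $I$. This holds when the origin is a nondegenerate vertex and $C(Q_0)$ is spanned by its edges. Put
$$L=\max\{-a_iq:\ i\in I,\ q\in D_\gamma\cap C(Q_0)\}\ge0.$$
For nonnegative constraints on the nonnegative orthant, $L=0$.

**Theorem 6.** *Let $\varepsilon>0$ and let the seniority strategy be used.*

*(a) Assume (6). Put $\theta=\rho/(1+L)$, and let $G$ be the least nonnegative integer with*
$$(1+\theta)^G\ge\frac{(\mu(Q_0)-1)(1+\rho)}{\theta\rho}.$$
*Then no branch contains more than $n(n+G)$ subdivisions.*

*(b) For even $n$ and $0<\rho<1$, there is an instance satisfying (6), with $\varepsilon=\rho$, $L=0$ and $\mu(Q_0)<2$, in which the strategy admits a branch with $\frac n2(\lceil1/\rho\rceil-1)$ subdivisions.*

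*Proof.* See Appendix D. □

For the edge cone of a given nondegenerate vertex, $L$ and $\mu(Q_0)$ stay bounded as $\varepsilon\downarrow0$, and $\rho$ can be taken proportional to $\varepsilon$. Hence $G=O(\varepsilon^{-1}\log\varepsilon^{-1})$. On the instances in (b) with $\rho\le1/n$, the bound in (a) is tight up to a factor $O(\log(1/\rho))$. The theorem bounds the depth, and does not give a polynomial bound on the number of cones.

For $\varepsilon=0$ the threshold stays at the same place, but is no longer attained.

**Theorem 7.** *Let $\varepsilon=0$ and $\sigma\ge0$, and allow in Step 1 every violating point with $\kappa\le\ell^\sigma$.*

*(a) If $\sigma<1$, then $\mu(Q_k)\downarrow1$ on every infinite branch. If Step 4 moreover selects a cone with the largest value $\ell$, then $\tau=f^*$ in every infinite execution of Phase II.*

*(b) If $\sigma\ge1$, an instance in $\mathbb R^5$ admits an infinite branch with $\mu(Q_k)>4$ for all $k$.*

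*Proof.* See Appendix E. □

## Appendix A. Proof of Theorem 1

The following lemma is an iterated form of Theorem 1 of [8]. For $i\le k$, a column of $Q_k$ is *inherited from* $Q_i$ if it is not replaced at any of the steps $i,\dots,k-1$.

**Lemma 1.** *Let $i\le k$, and suppose that $H_j\ge H'\ge1$ for $i\le j<k$. Let $x=Q_k\lambda$ with $\lambda\ge0$. Let $s$ be the sum of the components of $\lambda$ on the columns inherited from $Q_i$, and $w$ the sum of the others. Then*
$$h_k(x)=s+w,\qquad h_i(x)\ge s+H'w.$$
*In particular, $h_k\le h_i$ on $C(Q_k)$, and $\mu(Q_k)\le\mu(Q_i)$.*

*Proof.* By (5), $h_j\ge1$ on every column of $Q_{j+1}$. Hence $h_j\ge h_{j+1}$ on $C(Q_{j+1})$, and by induction $h_i\ge h_j$ on $C(Q_j)$ for $j\ge i$. An inherited column has $h_i=1$. Any other column is some $z^j$ with $i\le j<k$, and $h_i(z^j)\ge h_j(z^j)\ge H'$. The claim follows by linearity. □

*Proof of Theorem 1.* Fix $H'\in(1,H)$. Choose $K$ such that, at all steps $k\ge K$, we have $H_k\ge H'$ and the fixed generators are in place. All generators lie in $D_\gamma$, so their norms are bounded by some $R$. Clearly $F\subset\bigcap_kC(Q_k)$.

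Let $x\in\bigcap_kC(Q_k)$. By Lemma 1, $h_k(x)$ decreases to a limit $h_\infty\ge0$. Given $i\ge K$, choose $k>i$ so large that only the fixed columns of $Q_k$ are inherited from $Q_i$. In the notation of the lemma,
$$dist(x,F)\le Rw\le R\,\frac{h_i(x)-h_k(x)}{H'-1}\le R\,\frac{h_i(x)-h_\infty}{H'-1}.$$
Letting $i\to\infty$ gives $x\in F$.

Now let $Z$ be the set of accumulation points of the bounded sequence $\{z^k\}$. It is nonempty. The cones are closed and nested, so $Z$ lies in all of them. Also $h_K(z^k)\ge H_k$ for $k\ge K$. Therefore
$$Z\subset F,\qquad h_K(z)\ge H\quad\text{for all }z\in Z.\tag{7}$$
In particular, $F\ne\{0\}$. □

## Appendix B. Proof of Theorem 2

*Proof.* We keep $K$ and $Z$ from Appendix A. Each nonfixed column of $Q_k$ is eventually some $z^j$, with $j\to\infty$ as $k\to\infty$. Since $dist(z^j,Z)\to0$, there are numbers $\eta_k\to0$ such that every nonfixed column of $Q_k$ lies within distance $\eta_k$ of $Z$.

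Let $B$ be the matrix of the fixed generators, and let $c_B$ be the corresponding part of $c\in[1,\bar\kappa]^n$. The problem
$$\max\{c_B\nu:\ AB\nu\le b,\ \nu\ge0\}\tag{8}$$
is feasible because $b\ge0$. It is bounded because $P$ is bounded and $B$ has independent columns. So its dual
$$\min\{\pi b:\ \pi AB\ge c_B,\ \pi\ge0\}$$
has an optimal vertex $\pi$.

Every vertex of the dual solves a nonsingular square system. The matrix of this system comes from a finite list determined by $AB$, and its right-hand side has entries in $[0,\bar\kappa]$. Hence $\|\pi A\|\le M$, where $M$ depends neither on $c$ nor on $k$.

By (7), every $z\in Z$ has the form $B\beta$ with $\beta\ge0$ and $\sum_j\beta_j\ge H$. Thus $\pi Az\ge c_B\beta\ge H$. Take $k\ge K$ so large that $H-M\eta_k>\bar\kappa$. Every nonfixed column $q_j$ of $Q_k$ then satisfies
$$\pi Aq_j\ge H-M\eta_k>c_j.$$
Consequently, for every feasible $\lambda$,
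$$c\lambda\le\pi AQ_k\lambda\le\pi b,$$
and the first inequality is strict if $\lambda$ is positive on a nonfixed column. The value $\pi b$ is attained by an optimal solution of (8), extended by zeros. So every optimal $\lambda$ vanishes on the nonfixed columns.

The last assertion follows by taking $c=e$, since $\mu(Q_k)\ge\ell_k>1$. □

## Appendix C. Proof of Theorem 3

All our examples come from one construction. Let $p$ be a maximum of finitely many linear forms such that $p(x)>0$ for all $x\ge0$, $x\ne0$. Put
$$P=\{x\ge0:\ p(x)\le1\},\qquad f(x)=\min\{1-p(x),x_1,\dots,x_n\}.\tag{9}$$
Then $P$ is a full-dimensional polytope and $f$ is concave. Every nonempty level set $D_\gamma$ has recession cone $\{x\ge0:p(x)\le0\}=\{0\}$, so it is bounded. Since $f\ge0=f(0)$ on $P$, we may start at the origin with $\tau=f^*=0$.

With $t=1+\varepsilon$ we have $D_{-\varepsilon}\cap\mathbb R^n_+=tP$. Hence (2) holds with $\rho=\varepsilon$, and
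$$ext[x;-\varepsilon]=t\,x/p(x)\qquad(x\ge0,\ x\ne0).$$
The columns of $Q_0$ are taken to be the extensions of the unit vectors $e_1,\dots,e_n$.

*Proof of Theorem 3.* For small $v>0$, let $u$ be the larger solution of
$$u-\frac{v^2}{u}+\frac{v}{tu}=\ell.\tag{10}$$
Then $u\to\ell$ as $v\downarrow0$, so we may assume $u>1$ and $tv<1$. Put $g=(tu-1)/v$, and use (9) with
$$p(x)=\max\Big\{tx_1-gx_2,\ \ tx_2-gx_1,\ \ \frac{x_1+x_2}{u+v},\ \ tx_3\Big\}.$$
Then $Q_0$ is the identity and $P=\Pi\times[0,1/t]$, where $\Pi$ is the pentagon with vertices
$$(0,0),\quad(1/t,0),\quad(u,v),\quad(v,u),\quad(0,1/t).$$

Let $s_k=(v/u)^k/t$ and define
$$x^k=(v,u,s_k)\ \text{ for even }k,\qquad x^k=(u,v,s_k)\ \text{ for odd }k.$$
All these points have $p(x^k)=1$, so they are feasible and $z^k=tx^k$. The point $x^0$ maximizes $x_1+x_2+x_3$ on $P$. We replace the third column at every step, so that
$$Q_k=(e_1,\ e_2,\ tx^{k-1})\qquad(k\ge1).$$

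We check the odd steps; the even steps $k\ge2$ follow by exchanging the first two coordinates. For odd $k$,
$$x^k=\Big(u-\frac{v^2}u\Big)e_1+\frac v{tu}\,(tx^{k-1}).$$
Thus $x^k\in C(Q_k)$, and $\ell_k=\ell$ by (10). The coefficient of the third column is positive, so $C(Q_{k+1})$ is indeed a child of $C(Q_k)$. The point $x^k$ is the unique intersection of a vertical edge of $P$ with the face spanned by $e_1$ and $tx^{k-1}$. It is therefore a vertex of $P\cap C(Q_k)$.

The form $x_1+x_2$ is at least 1 on the three generators and at most $u+v$ on $P$. Hence $\mu(Q_k)\le u+v$.

Finally, put $\beta=(1-tv)/(tu)\in(0,1)$ and $y=(1,\beta,0)$. Then $yQ_k=(1,\beta,1)$. The values of $y$ at the five listed vertices are
$$0,\quad1/t,\quad\ell,\quad1/t,\quad\beta/t.$$
So $x^k$ maximizes $y$ on $P$, and it is optimal for the costs $(1,\beta,1)$. Hence $\kappa_k\le1/\beta$.

As $v\downarrow0$, we have $u+v\to\ell$ and $1/\beta\to t\ell$. A sufficiently small $v$ gives the theorem. □

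In this example the only positive reduced cost at $x^k$ is $1-\beta$. It tends to $1-1/\ell$ as $v,\varepsilon\downarrow0$, so the bound on reduced costs in (4) is also sharp. Moreover, $x^{k-1}$ and $x^k$ are adjacent vertices of $P\cap C(Q_k)$. The branch can therefore arise from warm-starting the simplex method at the parent's point and stopping at the first violating vertex.

## Appendix D. Proof of Theorem 6

*Proof of (a).* Consider a branch on which $Q_0,\dots,Q_{N-1}$ are subdivided. Put $k_0=0$, and let $k_1<\dots<k_r$ be the indices in $\{1,\dots,N-1\}$ at which a renewal occurs. These indices divide the steps into *rounds* $0,\dots,r$, with round $g$ beginning at step $k_g$. Every step removes a marked generator, so a round has at most $n$ steps. It suffices to prove that $r<G+n$.

Let $g<r$. The columns of $Q_{k_{g+1}}$ inherited from $Q_{k_g}$ span a face without violating points. By (6) and linear programming duality, there is a form
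$$y_g=\sum_{i\in I}\pi_ia_i,\qquad\pi\ge0,\quad\sum_{i\in I}\pi_i\le1,$$
that is at least 1 on these columns. If there are no such columns, take $y_g=0$. In either case,
$$y_gx\le1\ \text{ for }x\in P,\qquad y_gq\ge-L\ \text{ for every generator }q.\tag{11}$$

*Each round reduces the gap.* Write $\mu_g=\mu(Q_{k_g})$. Let $x$ attain $\mu_{g+1}$. Let $s$ be its weight on the columns inherited from $Q_{k_g}$, and $w$ its weight on the others. By Lemma 1, (5) and (11),
$$s+w=\mu_{g+1},\qquad s+(1+\rho)w\le\mu_g,\qquad s-Lw\le1.$$
The first and third relations give $w\ge(\mu_{g+1}-1)/(1+L)$. The second then gives
$$(1+\theta)(\mu_{g+1}-1)\le\mu_g-1.$$

Suppose now that $r\ge G+n$. By the choice of $G$,
$$\mu_G\le1+\eta,\qquad\text{where }\eta=\frac{\theta\rho}{1+\rho}<\rho.$$
From step $k_G$ on, call a column *original* if it is inherited from $Q_{k_G}$. For $k_G\le k<N$, let $s_k$ be the weight of $x^k$ on the original columns of $Q_k$, and $w_k$ its weight on the others. Lemma 1 gives
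$$s_k+w_k>1,\qquad s_k+(1+\rho)w_k\le1+\eta,$$
and therefore
$$w_k<\eta/\rho<1.\tag{12}$$

*Each round $g$ with $G\le g<r$ replaces an original column.* Suppose that round $g$ does not. Then $y_g\ge1$ on all original columns present during this round. For every step $k$ of the round, (11) and (12) give
$$y_gx^k\ge s_k-Lw_k>1-(1+L)\frac\eta\rho=\frac1{1+\rho}.$$
Hence $y_gz^k>1$. So $y_g\ge1$ on every column of $Q_{k_{g+1}}$, whether inherited or new, and (11) implies $\mu_{g+1}\le1$. This contradicts the fact that $C(Q_{k_{g+1}})$ is subdivided.

The rounds $G,\dots,G+n-1$ thus remove all $n$ original columns. At $k=k_{G+n}$ we then have $s_k=0$ and $w_k>1$, which contradicts (12). □

*Proof of (b).* Use (9) with $\varepsilon=\rho$ and
$$p(x)=\sum_{i=1}^{n/2}\max\{x_{2i-1},x_{2i}\}.$$
The columns of $Q_0$ are $te_1,\dots,te_n$. Condition (6) holds with nonnegative rows, so $L=0$, and $\mu(Q_0)=2/t$. Put $T=\lceil1/\rho\rceil-1$, so that $1/T>\rho$.

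Consider a cone whose two generators in the $i$-th coordinate plane are $t(1,j_i/T)$ and $t(0,1)$, with integers $0\le j_i\le T$. The initial cone has all $j_i=0$. Within the $i$-th plane, $h_Q$ has value $1/t$ at the last feasible point of each generating ray, and maximum $(2-j_i/T)/t$ over the feasible part of the cone.

Both $h_Q$ and $p$ are sums over the planes. Hence a face contains a violating point if and only if it contains both generators of some plane with $j_i<T$. Choose such a plane in the marked face, and subdivide at its point $(1,(j_i+1)/T)$. This point has value $(1+1/T)/t>1$. Replacing the first of the two generators increases $j_i$ by one. The branch continues until all $j_i$ equal $T$, which takes $nT/2$ subdivisions. □

## Appendix E. Proof of Theorem 7

*Proof of (a).* On an infinite branch, let $\bar\ell=\liminf\ell_k$, so that $1\le\bar\ell\le\mu(Q_0)$. If $\bar\ell>1$, then $H\ge\bar\ell>1$, and Corollary 1 gives
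$$\bar\ell^{\,\sigma}\ge\liminf\kappa_k\ge\bar\ell,$$
which is false. Hence $\bar\ell=1$. By (3), $1<\mu(Q_k)\le\ell_k^2$. Since $\mu(Q_k)$ is nonincreasing, it tends to 1.

For the second claim we adapt the last argument of [8]. Suppose that $f(x^*)<\tau$ for some $x^*\in P$, and choose $\alpha>1$ with $f(x^*/\alpha)<\tau$. Every generated cone containing $x^*$ has $h_Q(x^*/\alpha)>1$, because its points with $h_Q\le1$ lie in $D_\tau$. Such a cone has $\mu(Q)>\alpha$, so it is not deleted, and its value satisfies $\ell>\sqrt\alpha$ by (3).

One such cone is available at every iteration. Therefore every selected cone has $\ell>\sqrt\alpha$. An infinite execution would then contain an infinite branch with $\bar\ell\ge\sqrt\alpha>1$, which has been excluded. □

*Proof of (b).* Put
$$y^k=(1,2,1,1,0)\ \text{ for even }k,\qquad y^k=(1,1,1,2,0)\ \text{ for odd }k,$$
and use (9) with $\varepsilon=0$ and
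$$p(x)=\max\{y^0x/6,\ \ y^1x/6,\ \ |x_1-x_2|,\ \ |x_3-x_4|,\ \ x_5\}.$$
Again $Q_0$ is the identity. Choose a strictly increasing sequence $\xi_k\in(0,1/4)$, and let
$$d^k=(2+2\xi_k,\,2-\xi_k,\,0,0,0)\ \text{ for even }k,\qquad d^k=(0,0,\,2+2\xi_k,\,2-\xi_k,\,0)\ \text{ for odd }k.$$
Then $y^kd^k=6$ and $y^{k+1}d^k=ed^k=4+\xi_k$. At $d^k$, every term of $p$ other than $y^kx/6$ is smaller than 1.

We construct points $x^k\ge0$ with
$$p(x^k)=1,\qquad 4<y^{k+1}x^k<4+\xi_{k+1},\tag{13}$$
and we replace the fifth column at every step. Since $z^k=x^k$, this gives $Q_k=(e_1,\dots,e_4,x^{k-1})$ for $k\ge1$.

The point $x^0=d^0+e_5$ satisfies (13). It is optimal for the costs $(1,2,1,1,1)$, so $\kappa_0\le2$, while $\ell_0>5$.

Given $x^{k-1}$, put
$$x^k=\Big(1-\frac{\nu\,y^kx^{k-1}}6\Big)d^k+\nu\,x^{k-1},\qquad\nu>0.$$
Then $y^kx^k=6$. As $\nu\downarrow0$, we have $x^k\to d^k$ and $\ell_k\to4+\xi_k$. We can therefore fix $\nu$ so small that both coefficients are positive, (13) holds, and $\ell_k>y^kx^{k-1}$.

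The point $x^k$ maximizes $y^k$ on $P$, so it is optimal for the costs $y^kQ_k$. These costs lie in $[1,y^kx^{k-1}]$. Hence
$$\kappa_k\le y^kx^{k-1}<\ell_k\le\ell_k^\sigma.$$
Every point of this infinite branch is allowed, and $\mu(Q_k)\ge\ell_k>4$ for all $k$. □
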